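# Learning the Optimal Small-Cell Cache Placement from Aggregate Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies collaborative caching at $M$ small base stations (SBSs), each storing $S$ of $F$ files for $U$ users with unknown preferences. An SBS observes only the total delay reduction earned by each cached file. Xu, Tao and Shen bounded the $1/2$-approximation regret over $T$ time slots by $O(\log T)$, with a coefficient exponential in $M$, linear in $F$ and quadratic in the inverse gap. We show that planar geometry removes the exponential factor, even for users at unknown and changing positions. Let $\rho\le M$ be the largest number of SBSs covering a point. In the stationary environment, our regret against the exact optimum has leading term $O(\rho^3U\log T/\Delta)$ for a small gap $\Delta$, and we prove a lower bound of $\Omega(\rho U\log T/\Delta)$. For bounded $\rho$ and large $T$, the minimax regret is $\tilde\Theta(\sqrt{MSUT})$ in the stationary environment and $\tilde\Theta(U\sqrt{MST})$ in the non-stationary one, as with full information. Finally, for fixed $\rho$ and $\epsilon$, a distributed polynomial-time algorithm has $(1-\epsilon)$-approximation regret bounded independently of $T$ in both environments.

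## I. Introduction

SBSs with overlapping coverage should choose their cached files jointly, because a copy at one SBS lowers the value of a copy at its neighbors. The placement problem is NP-hard on general networks even when demand is known [2]. When demand is unknown, the SBSs must also learn how their choices interact.

Xu, Tao and Shen [1] model this task as a multi-agent multi-armed bandit (MAMAB). They treat each joint action of an SBS and its neighbors on a file as an arm and apply the analysis of [3]. Their main result [1, Lemma 2 and Appendix B] bounds the approximation regret in the stationary environment by

$$O\!\left(\frac{M2^MF\,B^2\Delta_{\max}}{(\psi^{-1}(\Delta_{\min}))^2}\log T\right).\tag{1}$$

Here $B$ bounds the reward of an arm, $\Delta_{\min}$ and $\Delta_{\max}$ are the extreme gaps, and $\psi$ is a smoothness function, for example $\psi(x)=MSx$. The approximation ratio is $1/2$ with their coordinate ascent oracle and $1$ with exhaustive search. They give no guarantee in the non-stationary environment.

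Sharper semi-bandit bounds are known [4], including bounds that exploit small variances and sparse outcomes [5], [6]. These bounds sum over the arms, so they remain exponential for the joint actions of [1]. Taking user–file pairs as arms instead requires per-user feedback. If all user positions are fixed and known, the problem is also a linear bandit [7], but of dimension $UF$.

In the caching literature, the work [8] treats partial observation for a single cache. The works [9]–[11] obtain $O(\sqrt T)$ regret for networks, but assume that all requests are observed. Their polynomial-time methods for whole-file placement reach ratios up to $1-(1-1/\rho)^\rho$. With bandit feedback, submodular maximization over matroids gives $\tilde O(T^{2/3})$ regret at ratio $1-1/e$ [12], [13], and bounded regret at smaller ratios [13]. The $\sqrt T$ bounds of [14], [15] concern approximation regret under one cardinality constraint.

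None of these results uses the fact that users are served by the nearest copy in the plane. We use it to obtain the following results, which to our knowledge are new.

- Each observed reward is linear in $K=O(\rho^2)$ known features, wherever the users are (Lemma 1).
- In the stationary environment, the coefficient of $\log T$ in the exact regret is $O(\rho KU/\Delta+KMF\log(2U/\Delta))$ (Theorem 1). Compared with (1), there is no exponential factor, the inverse gap appears to the first power, and $M$, $F$ and $S$ do not multiply it.
- For arbitrary requests and mobility, the exact regret is $O(\sqrt T)$, with a leading coefficient that is only logarithmic in $F$ (Theorem 2).
- For fixed $\rho$, every ratio $1-\epsilon$ is attainable in polynomial time with bounded regret (Theorem 3).
- Lower bounds match the leading terms of Theorems 1 and 2 for bounded $\rho$, up to logarithms in the minimax rates (Theorem 4).

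The algorithms for exact regret enumerate placements and take exponential time, as does [1] with an exact oracle.

Sections II and III give the model and the problem. Sections IV and V treat the two environments, Section VI gives the lower bounds, and Section VII concludes. Proofs are in the appendices.

*Notations:* $\mathbb I\{\cdot\}$ is the indicator, $G^+$ is the pseudo-inverse of $G$, and $\|v\|_G^2=v^\top Gv$. Logarithms are natural. $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants in all formal statements, and a tilde also hides logarithms.

## II. System Model

### A. Network Model

The SBSs have distinct known positions $x_1,\dots,x_M\in\mathbb R^2$ and communication distance $l_c$. Users lie in a known set $\mathcal Z\subseteq\mathbb R^2$, which may be the whole plane. The *overlap* $\rho$ is the largest number of SBSs in a closed disc of radius $l_c$. Let $\mathcal N_m$ be the set of SBSs within distance $2l_c$ of $x_m$, including $m$.

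### B. Cache Model

A placement is a matrix $A=(a_{m,f})\in\{0,1\}^{M\times F}$ with at most $S$ ones in each row, where $1\le S<F$. The set $\mathcal A$ of placements satisfies

$$\log|\mathcal A|\le\Lambda:=MS\log(eF/S).$$

### C. Service Model

A request $(z,f)$ consists of a position and a file, and each slot has at most $U$ requests. A request is served by the nearest SBS within distance $l_c$ that caches the file, with ties broken in favor of the smaller index. If there is no such SBS, the core network serves it with delay $d_0$ and no reward is earned.

Service at distance $l\le l_c$ with delay $d(l)$ earns the normalized delay reduction $w(l)=1-d(l)/d_0$. We set $w(l)=0$ for $l>l_c$. The upper bounds use only that $w$ is non-increasing with values in $[0,1]$, and the algorithms need not know $w$.

## III. Problem Formulation

For a pair $j=(m,f)$, let $r^t_j(A)$ be the total reward that SBS $m$ would earn from file $f$ in slot $t$ under placement $A$. Let $R^t(A)=\sum_jr_j^t(A)\le U$. After choosing $A^t$, the learner observes only the totals $r_j^t:=r_j^t(A^t)$. This is the weaker of the two feedback models in [1], so our upper bounds hold for both.

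Let $V_m(z)$ be the set of SBSs that precede $m$ in the service order at $z$, and put

$$\mathcal V_m=\{V_m(z):z\in\mathcal Z,\ |z-x_m|\le l_c\},\qquad K=\max\{1,\max_m|\mathcal V_m|\}.$$

For $j=(m,f)$, define the known feature vector

$$\phi_j(A)=\Big(a_{m,f}\prod_{n\in V}(1-a_{n,f})\Big)_{V\in\mathcal V_m}.$$

Its coordinates are the user-perspective joint actions of [1]. There, their rewards are observed separately and their number is bounded exponentially. We show that there are few of them, and we learn from the sum of their rewards alone.

We also need three measures of load. For $j=(m,f)$:

- $\lambda_j^t$ is the sum of $w(|z-x_m|)$ over the requests $(z,f)$ of slot $t$;
- $Z_j^t=\sum_{n\in\mathcal N_m}r^t_{n,f}$, which is observed;
- $\zeta_j^t$ is the number of requests for $f$ in slot $t$ within distance $3l_c$ of $x_m$.

**Lemma 1.**

1. $K\le162\rho^2$.
2. There are vectors $\theta_j^t$, determined by the requests, such that $r_j^t(A)=\langle\phi_j(A),\theta_j^t\rangle\le\lambda_j^t$ for all $A$.
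3. $\sum_j\lambda_j^t\le\rho U$ and $\sum_j\zeta_j^t\le25\rho U$.
4. If $a_j^t=1$, then $\lambda_j^t\le Z_j^t\le\zeta_j^t$.

*Proof:* See Appendix A.

For a distribution $q$ on placements, we write $\Sigma_j(q)=\mathbb E_{A\sim q}[\phi_j(A)\phi_j(A)^\top]$.

## IV. Cache Strategy in Stationary Environment

### A. Stationary Environment

In each slot, each of the $U$ users draws one request from its own unknown distribution, independently across users and slots. The stationary model of [1] is the special case of fixed positions. Let $R(A)=\mathbb ER^t(A)$, with maximizer $A^*$. The gap of $A$ is $R(A^*)-R(A)$, and $\Delta$ is the smallest positive gap. The regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\mathbb E[R(A^*)-R(A^t)].$$

### B. Load-Weighted Elimination

We follow phased elimination for linear bandits [7, Ch. 22], with one regression for each pair $j$. The variance of $r_j^t$ is at most $\mathbb E\lambda_j^t$, and these loads sum to at most $\rho U$ for any library size. We therefore weight the exploration by load, which Lemma 1(4) lets us estimate using only placements that have not been eliminated. The exploration uses a weighted form of the Kiefer–Wolfowitz theorem [16].

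**Lemma 2.** Let $\emptyset\ne\mathcal A'\subseteq\mathcal A$, and let $c_j>0$ for $j$ in a set $\mathcal J$ of pairs. There is a distribution $q$ on at most $K^2MF+1$ elements of $\mathcal A'$ such that $\Sigma_j(q)$ has range $\mathrm{span}\{\phi_j(A):A\in\mathcal A'\}$ for each $j\in\mathcal J$, and

$$\sum_{j\in\mathcal J}c_j\|\phi_j(A)\|^2_{\Sigma_j(q)^+}\le K\sum_{j\in\mathcal J}c_j\qquad\text{for all }A\in\mathcal A'.$$

*Proof:* See Appendix A.

Put $\ell=\log\big(2(MF+|\mathcal A|)UT^2\big)=O(\Lambda+\log(UT))$.

**Algorithm 1 (Load-Weighted Elimination).** Set $\mathcal A_1=\mathcal A$. Until $T$ slots are used, run phases $i=1,2,\dots$ with $\epsilon_i=2^{-i}U$.

1. Let $\mathcal J_i$ be the set of pairs $j$ with $a_j=1$ for some $A\in\mathcal A_i$. For each $j\in\mathcal J_i$, play such a placement for $\lceil\ell/\epsilon_i\rceil$ slots. Let $\bar Z_j$ be the average of $Z_j^t$ over these slots, and set $c_j=2\bar Z_j+3\epsilon_i$.
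2. Take $q$ from Lemma 2 for $\mathcal A_i$ and these weights. Set $n_i=4K\ell\epsilon_i^{-2}\sum_{j\in\mathcal J_i}c_j$. Play each $A$ in the support of $q$ for $\lfloor n_iq(A)\rfloor+1$ slots.
3. With $t$ ranging over the slots of step 2, compute
$$G_j=\sum_t\phi_j(A^t)\phi_j(A^t)^\top,\qquad \hat R(A)=\sum_{j\in\mathcal J_i}\sum_t\phi_j(A)^\top G_j^+\phi_j(A^t)\,r_j^t.$$
4. Set $\mathcal A_{i+1}=\{A\in\mathcal A_i:\hat R(A)\ge\max_{A'\in\mathcal A_i}\hat R(A')-2\epsilon_i\}$.

**Theorem 1.** Algorithm 1 satisfies both

$$\mathrm{Reg}(T)=O\Big(\frac{\rho KU\ell}{\Delta}+KMF\ell\log\frac{2U}{\Delta}+K^2MFU\Big)\tag{2}$$

and

$$\mathrm{Reg}(T)=O\Big(\sqrt{\rho KU\ell T}+KMF\ell\log(2UT)+K^2MFU\Big).\tag{3}$$

*Proof:* See Appendix B.

Since $K\le162\rho^2$ and $\rho\le M$, both bounds are polynomial for every arrangement of the SBSs. If $T$ is unknown, restarting with horizons $2^{2^k}$ changes the coefficient of $\log T$ in (2) only by a constant factor.

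## V. Cache Strategy in Non-Stationary Environment

### A. Non-Stationary Environment

The requests, including their positions, now form an arbitrary sequence fixed in advance. For $\alpha\in(0,1]$, define

$$\mathrm{OPT}=\max_{A\in\mathcal A}\sum_{t=1}^TR^t(A),\qquad\mathrm{Reg}_\alpha(T)=\alpha\,\mathrm{OPT}-\mathbb E\sum_{t=1}^TR^t(A^t).$$

Both algorithms in this section use the following exploration distribution.

**Lemma 3.** Let $H=72\rho K\lceil F/S\rceil$. There is a distribution $\pi$ on $\mathcal A$ such that every $\phi_j(A)$ lies in the range of $\Sigma_j(\pi)$ and satisfies $\|\phi_j(A)\|^2_{\Sigma_j(\pi)^+}\le H$. Moreover, every request sequence satisfies $\sum_{t,j}\lambda_j^t\le\frac H{2K}\mathrm{OPT}$.

*Proof:* See Appendix A.

When $A^t$ is drawn from a distribution $p_t\ge\gamma\pi$ with $\gamma>0$, we estimate $R^t$ by least squares as in [19], separately for each pair:

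$$g_t(A)=\sum_jr_j^t\,\phi_j(A)^\top\Sigma_j(p_t)^+\phi_j(A^t).\tag{4}$$

### B. Competing with the Exact Optimum

The usual analysis of exponential weights would put a factor $\sqrt F$ in the leading term. To avoid it, we adapt the hybrid regularizer for sparse bandits [17]. We replace its logarithmic barrier by one log-determinant barrier for each pair (cf. [18]).

**Algorithm 2 (Hybrid Regularization).** Set $\gamma=\sqrt{\rho K\Lambda/T}$, $\eta=\gamma/(\rho KU)$ and $c=72U\lceil F/S\rceil$. If $\gamma\ge1$, play arbitrarily. Otherwise let

$$\Psi(p)=\frac1\eta\sum_Ap(A)\log p(A)-c\sum_j\log\det\Sigma_j(p),$$

where the $j$-th determinant is taken on $\mathrm{span}\{\phi_j(A):A\in\mathcal A\}$. In slot $t$, draw $A^t$ from the distribution $p_t$ that maximizes $\langle p,\sum_{s<t}g_s\rangle-\Psi(p)$ subject to $p\ge\gamma\pi$.

**Theorem 2.** For every request sequence, Algorithm 2 satisfies

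$$\mathrm{Reg}_1(T)\le4U\sqrt{\rho KMST\log(eF/S)}+72KUMF\lceil F/S\rceil\log(HT).$$

*Proof:* See Appendix C.

### C. A Distributed Polynomial-Time Algorithm

We split the network by the shifting technique of [20] and run exponential weights in each part. As in [21], [13], a small loss in the ratio pays for the exploration.

Fix $\epsilon\in(0,1)$. Let $L$ be a known bound on the number of requests per slot in any axis-parallel square of side $8l_c/\epsilon$. One may always take $L=U$.

**Algorithm 3 (Clustered Exponential Weights).** Set $\gamma=\epsilon/3$ and $\eta=\gamma/(LH)$.

1. Draw a uniformly shifted square grid of side $8l_c/\epsilon$. SBSs within distance $l_c$ of a grid line cache nothing. The remaining SBSs of each square form a cluster.
2. Each cluster acts as a separate network, with its own features, distribution $\pi$ and estimates (4). In slot $t$ it draws its placement from $p_t=(1-\gamma)q_t+\gamma\pi$, where $q_t(A)\propto\exp(\eta\sum_{s<t}g_s(A))$.

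**Theorem 3.** For every request sequence and every $T$, Algorithm 3 satisfies

$$\mathrm{Reg}_{1-\epsilon}(T)\le\frac{432\,\rho KLMF\log(eF/S)}{\epsilon}.$$

It uses $MF(S+1)^{O(\rho/\epsilon^2)}$ operations on real numbers per slot, and SBSs communicate only within their cluster.

*Proof:* See Appendix C.

Averaging over the requests gives the same bound in the stationary environment, since $\mathbb E\,\mathrm{OPT}\ge TR(A^*)$. For fixed $\rho$, Theorem 3 thus raises the ratio of [1] from $1/2$ to $1-\epsilon$, removes the factor $\log T$, and drops the stationarity assumption.

## VI. Lower Bounds

**Theorem 4.** Suppose that $w(l_c)\ge1/2$ and that $M$ divides $U$.

(a) Let $\rho$ divide $M$, and let $U\ge2M$, $F\ge3\rho S$ and $0<\Delta\le1/(48\rho S)$. There is a network with fixed known user positions, overlap $\rho$ and $K\le2$, and there are preferences with smallest gap $\Delta$, for which

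$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}=\Omega\Big(\frac{\rho U}{\Delta}\Big).$$

This holds for every algorithm whose regret is at most $T^{o(1)}$ for all preferences on that network.

(b) Let $F\ge2S$ and $T\ge MS$. There is a network with $\rho=K=1$ on which every algorithm has $\mathrm{Reg}(T)=\Omega(\sqrt{MSUT})$ for some preferences, and $\mathrm{Reg}_1(T)=\Omega(U\sqrt{MST})$ for some request sequence. This holds even if all requests are observed.

*Proof:* See Appendix D.

By part (a), the coefficient of $\log T$ in (2) is optimal on these networks up to an absolute constant as $\Delta\to0$, for every $\rho$. Part (b) is a standard testing argument, and related full-information bounds appear in [9]. Together with Theorems 1 and 2, it shows that aggregate feedback costs at most a factor $\tilde O(\rho^{3/2})$ in the leading term of the minimax regret.

## VII. Conclusion

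We showed that the exponential factor in the MAMAB regret bound of [1] is unnecessary. For bounded overlap, the optimal placement can be learned from aggregate rewards at the full-information minimax rates, up to logarithms, and any ratio below one is attainable in polynomial time with bounded regret. Two questions remain open. The worst-case exponent of $\rho$ in the $1/\Delta$ term lies between one and three, and we have not determined it. We also do not know whether the $F^2$ dependence in the lower-order term of Theorem 2 is necessary.

## Appendix A: Proofs of Lemmas 1–3

A square of side $4l_c/3$ lies in a disc of radius $l_c$, so it contains at most $\rho$ SBSs. Covering by such squares shows that discs of radius $2l_c$, $3l_c$ and $4l_c$ contain at most $9\rho$, $25\rho$ and $36\rho$ SBSs, respectively.

**Proof of Lemma 1.**

1. If $|z-x_m|\le l_c$, every SBS that precedes $m$ at $z$ lies in $\mathcal N_m$. Hence $V_m(z)$ is determined by the position of $z$ relative to the $k\le9\rho-1$ perpendicular bisectors between $x_m$ and the other members of $\mathcal N_m$. An arrangement of $k$ lines has at most $1+k+\binom k2$ regions, $k^2$ edges and $\binom k2$ vertices. So $|\mathcal V_m|\le2k^2+1\le162\rho^2$.

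2. Let $\theta^t_{m,f}(V)$ be the sum of $w(|z-x_m|)$ over the requests $(z,f)$ in range of $m$ with $V_m(z)=V$. SBS $m$ serves these requests exactly when coordinate $V$ of $\phi_{m,f}(A)$ equals one. The coordinates of $\theta_j^t$ are nonnegative and sum to $\lambda_j^t$.

3. A request contributes at most one to each of at most $\rho$ of the $\lambda_j^t$, and to each of at most $25\rho$ of the $\zeta_j^t$.

4. If $m$ caches $f$, each request for $f$ in its range is served by a member of $\mathcal N_m$ that is at least as close. This gives $Z_j^t\ge\lambda_j^t$. Every request served by a member of $\mathcal N_m$ is within $3l_c$ of $x_m$, which gives $Z_j^t\le\zeta_j^t$. ∎

**Proof of Lemma 2.** Let $E_j=\mathrm{span}\{\phi_j(A):A\in\mathcal A'\}$. Maximize $\sum_jc_j\log\det(\Sigma_j(q)|_{E_j})$ over distributions on $\mathcal A'$. The objective is upper semicontinuous and is finite at the uniform distribution. Thus a maximizer $q$ exists, and each $\Sigma_j(q)$ is nonsingular on $E_j$.

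The derivative at $q$ toward the point mass at $A$ is

$$\sum_jc_j\big(\|\phi_j(A)\|^2_{\Sigma_j(q)^+}-\dim E_j\big)\le0,$$

and $\dim E_j\le K$. By Carathéodory's theorem, some distribution on at most $K^2MF+1$ placements has the same matrices $\Sigma_j(q)$. ∎

**Proof of Lemma 3.** The vector $\phi_{m,f}(A)$ depends only on the subset of $\mathcal N_m$ that caches $f$. For any finite set of vectors in $\mathbb R^K$, there is a distribution on it whose second-moment matrix $\Sigma$ has their span as its range and satisfies $\|v\|^2_{\Sigma^+}\le2K$ for each vector $v$ in the set [16]. It can be computed in polynomially many operations [22]. Let $\xi_m$ be such a distribution on the at most $2^{9\rho}$ subsets of $\mathcal N_m$.

Color the SBSs greedily with $36\rho$ colors so that SBSs within distance $4l_c$ of each other get different colors. SBSs of one color then have disjoint sets $\mathcal N_m$. Split the files into $\lceil F/S\rceil$ groups of size at most $S$.

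To sample from $\pi$, choose one of the $H/(2K)$ color–group pairs uniformly. Each SBS $m$ of that color draws a subset from $\xi_m$, and the members of this subset cache the group. All other caches are empty. Then $\Sigma_{m,f}(\pi)$ dominates $2K/H$ times the second-moment matrix of $\xi_m$, which proves the first claim.

If exactly the SBSs of one color cache one group, the reward in slot $t$ is the sum of $\lambda^t_{m,f}$ over that color and group. Each of these $H/(2K)$ placements earns at most $\mathrm{OPT}$ in total. Summing over them proves the second claim. ∎

## Appendix B: Proof of Theorem 1

For the analysis, let the algorithm continue past slot $T$. Only the first $T$ phases matter. Write $\lambda_j=\mathbb E\lambda_j^t$ and $\zeta_j=\mathbb E\zeta_j^t$. Fix a phase $i$ and condition on the past.

*Load estimates.* Let $X$ be a sum of independent $[0,1]$ variables, with $\mathbb EX=\mu$. Then $\mathbb Ee^X\le e^{2\mu}$ and $\mathbb Ee^{-X}\le e^{-\mu/2}$. By Markov's inequality, $\mu/2-\ell\le X\le2\mu+\ell$ except with probability $2e^{-\ell}$.

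The sum of the $Z_j^t$ in step 1 has this form, with one term for each user and slot. By Lemma 1(4), except with probability $2MFe^{-\ell}$,

$$\lambda_j+\epsilon_i\le c_j\le4\zeta_j+5\epsilon_i\qquad\text{for all }j\in\mathcal J_i.\tag{5}$$

*Reward estimates.* Condition also on step 1 and assume (5). The placements of step 2 are now fixed. We have $G_j\succeq n_i\Sigma_j(q)$, and these two matrices have the same range. Lemma 2 therefore gives

$$\sum_{j\in\mathcal J_i}c_j\|\phi_j(A)\|^2_{G_j^+}\le\frac{\epsilon_i^2}{4\ell}\qquad\text{for all }A\in\mathcal A_i.\tag{6}$$

Fix $A\in\mathcal A_i$. Each $\phi_j(A)$ with $j\in\mathcal J_i$ lies in the range of $G_j$, and the other $\phi_j(A)$ vanish. So $\mathbb E\hat R(A)=R(A)$ by Lemma 1(2).

Put $k_{j,t}=\phi_j(A)^\top G_j^+\phi_j(A^t)$, and let $Y^t_{u,j}\in[0,1]$ be the contribution of user $u$ to $r_j^t$. Then $\hat R(A)$ is the sum of the independent variables $X_{t,u}=\sum_jk_{j,t}Y^t_{u,j}$.

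For each $(t,u)$, at most one $Y^t_{u,j}$ is nonzero. Applying (6) to $A$ and to $A^t$, with $c_j\ge\epsilon_i$ and the Cauchy–Schwarz inequality, gives $|X_{t,u}|\le\epsilon_i/(4\ell)$. Moreover, by (5) and (6),

$$\sum_{t,u}\mathbb EX_{t,u}^2=\sum_{j,t}k_{j,t}^2\sum_u\mathbb E(Y^t_{u,j})^2\le\sum_j\lambda_j\sum_tk_{j,t}^2=\sum_j\lambda_j\|\phi_j(A)\|^2_{G_j^+}\le\frac{\epsilon_i^2}{4\ell}.$$

Bernstein's inequality now yields

$$\Pr\big(|\hat R(A)-R(A)|>\epsilon_i\big)\le2\exp\Big(-\frac{\epsilon_i^2}{\epsilon_i^2/(2\ell)+\epsilon_i^2/(3\ell)}\Big)\le2e^{-\ell}.$$

By a union bound, (5) holds and all estimates are $\epsilon_i$-accurate in each of the first $T$ phases, except with probability $1/(UT)$. The exceptional event adds at most one to the regret. Assume from now on that it does not occur.

*Regret.* By induction, $A^*$ is never eliminated, and every member of $\mathcal A_{i+1}$ has gap at most $4\epsilon_i$. Hence every placement played in phase $i$ has gap at most $8\epsilon_i$. This also holds for $i=1$.

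By (5) and Lemma 1(3), $\sum_jc_j\le100\rho U+5MF\epsilon_i$. Phase $i$ lasts at most $MF(\ell/\epsilon_i+1)+n_i+K^2MF+1$ slots, so its regret is at most

$$\frac{3200\rho KU\ell}{\epsilon_i}+168KMF\ell+24K^2MF\epsilon_i.$$

For any $x\in(0,U]$, the phases with $8\epsilon_i\ge x$ together contribute

$$O\big(\rho KU\ell/x+KMF\ell\log(2U/x)+K^2MFU\big).$$

The other phases contribute at most $xT$, and they contribute nothing if $x=\Delta$. Taking $x=\Delta$ proves (2). Taking $x=\sqrt{\rho KU\ell/T}$ proves (3). If this last value exceeds $U$, then (3) follows from $\mathrm{Reg}(T)\le UT$. ∎

## Appendix C: Proofs of Theorems 2 and 3

We first record the properties of the estimate (4). Let $\mathbb E_t$ denote expectation given the past, and put

$$k_j(A)=\phi_j(A)^\top\Sigma_j(p_t)^+\phi_j(A^t),\qquad h_j=k_j(A^t).$$

Since $p_t\ge\gamma\pi$, Lemma 3 gives $|k_j(A)|\le H/\gamma$. Direct calculation gives $\langle p_t,k_j^2\rangle=h_j$ and $\mathbb E_th_j=\mathrm{rank}\,\Sigma_j(p_t)\le K$. Using Lemma 1(2), $\sum_jr_j^t\le U$ and the Cauchy–Schwarz inequality, we get

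$$\mathbb E_tg_t=R^t,\qquad|g_t|\le\frac{UH}\gamma,\qquad g_t^2\le U\sum_jr_j^tk_j^2,\qquad\mathbb E_t\sum_jr_j^th_j\le K\sum_j\lambda_j^t.\tag{7}$$

**Proof of Theorem 2.** If $\gamma\ge1$, the claimed bound exceeds $UT$. Assume $\gamma<1$, and ignore pairs whose features vanish identically. The entropy term forces $p_t$ to have full support, so $\Psi$ is differentiable at $p_t$. Let $D_\Psi$ be its Bregman divergence.

By first-order optimality, the objective of slot $t$ at any feasible $p$ is at least $D_\Psi(p,p_t)$ below its maximum. Apply this with $p=p_{t+1}$ and telescope. For every feasible $p^*$, we obtain

$$\sum_t\langle p^*-p_t,g_t\rangle\le\Psi(p^*)-\Psi(p_1)+\sum_t\big[\langle p_{t+1}-p_t,g_t\rangle-D_\Psi(p_{t+1},p_t)\big].\tag{8}$$

By Lemma 3, every feasible $p$ satisfies $\gamma\Sigma_j(\pi)\preceq\Sigma_j(p)\preceq H\Sigma_j(\pi)$. Hence

$$\Psi(p^*)-\Psi(p_1)\le\Lambda/\eta+cKMF\log(H/\gamma).$$

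To bound a bracket in (8), write $p=p_{t+1}$. We have

$$D_\Psi(p,p_t)=\frac1\eta\mathrm{KL}(p\|p_t)+c\sum_jD_j.$$

Here $D_j$ is the sum of $y-1-\log y$ over the eigenvalues $y$ of $\Sigma_j(p_t)^{-1/2}\Sigma_j(p)\Sigma_j(p_t)^{-1/2}$ on the feature span. Each summand is nonnegative and at least $y/2-1$. So the largest eigenvalue is at most $2+2D_j$, and therefore $\langle p,k_j^2\rangle\le(2+2D_j)h_j$.

Factor $p-p_t=(\sqrt p-\sqrt{p_t})(\sqrt p+\sqrt{p_t})$ and use $ab\le a^2/\eta+\eta b^2/4$. Together with $\sum_A(\sqrt{p(A)}-\sqrt{p_t(A)})^2\le\mathrm{KL}(p\|p_t)$ and (7), this gives

$$\langle p-p_t,g_t\rangle\le\frac{\mathrm{KL}(p\|p_t)}\eta+\frac\eta2\langle p+p_t,g_t^2\rangle\le\frac{\mathrm{KL}(p\|p_t)}\eta+\frac{\eta U}2\sum_jr_j^th_j(3+2D_j).$$

Since $\eta Ur_j^th_j\le\eta U^2H/\gamma=c$, the terms in $D_j$ are absorbed by $D_\Psi$. The bracket is thus at most $\frac32\eta U\sum_jr_j^th_j$. By (7) and Lemma 1(3), its expectation is at most $\frac32\eta\rho KU^2$.

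Let $p^*$ be $\gamma\pi$ plus mass $1-\gamma$ on a best fixed placement. Taking expectations in (8),

$$\mathrm{Reg}_1(T)\le\gamma UT+\frac\Lambda\eta+\frac32\eta\rho KU^2T+cKMF\log\frac H\gamma.$$

The first three terms sum to $\frac72U\sqrt{\rho K\Lambda T}$, and $1/\gamma\le T$. ∎

**Proof of Theorem 3.**

*Loss from the grid.* Each SBS is emptied with probability at most $\epsilon/2$. Emptying some caches does not decrease the reward of any other SBS. The coverage disc of each remaining SBS lies inside its square, so clusters do not interact. Let $\mathrm{OPT}_C$ be the optimum of cluster $C$. Restricting a best placement to the clusters shows that

$$\mathbb E\sum_C\mathrm{OPT}_C\ge(1-\epsilon/2)\mathrm{OPT}.\tag{9}$$

*Regret in a cluster.* Fix the grid and a cluster $C$ of $n$ SBSs. The values $\rho$ and $K$ remain valid upper bounds for $C$, and (7) holds with $L$ in place of $U$. In particular, $|\eta g_t|\le1$. Applying $e^y\le1+y+y^2$ to the normalizing constant of $q_t$ gives, for every placement $A$ of the cluster,

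$$\sum_tg_t(A)-\sum_t\langle q_t,g_t\rangle\le\frac{nS\log(eF/S)}\eta+\eta\sum_t\langle q_t,g_t^2\rangle.$$

Multiply by $1-\gamma$, take expectations, and use $(1-\gamma)q_t\le p_t$. By (7), the expected reward of the cluster is at least

$$(1-\gamma)\mathrm{OPT}_C-\eta LK\sum_{t}\sum_{m\in C,\,f}\lambda_{m,f}^t-\frac{nS\log(eF/S)}\eta.$$

By Lemma 3, the middle term is at most $\frac\gamma2\mathrm{OPT}_C$. Since $3\gamma/2=\epsilon/2$, summing over clusters and using (9) shows that the expected total reward is at least

$$(1-\epsilon/2)^2\,\mathrm{OPT}-3LH\Lambda/\epsilon.$$

The regret bound follows from $(1-\epsilon/2)^2\ge1-\epsilon$ and $HS\le144\rho KF$.

*Running time.* A cluster has $n\le\lceil6/\epsilon\rceil^2\rho$ SBSs. Let $b_f\in\{0,1\}^n$ be column $f$ of its placement. By (4), $q_t(A)\propto\prod_fW_f(b_f)$ on the set $\sum_fb_f\le S\mathbf 1$, where each $W_f$ is a table of $2^n$ positive numbers. For $s\in\{0,\dots,S\}^n$, compute

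$$Q_{F+1}(s)=1,\qquad Q_f(s)=\sum_{b\in\{0,1\}^n,\ b\le s}W_f(b)\,Q_{f+1}(s-b).$$

Given the remaining capacity $s$, column $f$ equals $b$ with probability $W_f(b)Q_{f+1}(s-b)/Q_f(s)$. A forward pass from $s=S\mathbf 1$ therefore samples from $q_t$. It also gives the marginal law of each column, and hence each $\Sigma_j(q_t)$. The matrices $\Sigma_j(\pi)$ are computed once from the distributions $\xi_m$. The total cost per cluster is $F(S+1)^{O(\rho/\epsilon^2)}$. ∎

## Appendix D: Proof of Theorem 4

Write $w_0=w(l_c)\ge1/2$.

**Part (a).**

*Network.* Form $M/\rho$ widely separated clusters. In each, put $\rho$ SBSs on a circle of radius $l_c$ with center $o$, and put $n=\rho(U/M-1)$ *central* users at $o$. Give each SBS $m$ one *private* user at $2x_m-o$, where only $m$ covers it. Let $\mathcal Z$ be the set of these positions. Then there are $U$ users, $K\le2$, and each served request earns $w_0$.

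*Preferences.* Only $F_0=3\rho S$ files are ever requested, and we disregard the others. Each SBS *owns* $S$ of these files, with disjoint sets inside a cluster. Central users request uniformly. Put $\delta=\Delta/w_0\le1/(8F_0)$ and $p_0=(1-S\delta)/F_0$. The private user of $m$ requests each file owned by $m$ with probability $p_0+\delta$, and each other file with probability $p_0$. Note that $p_0-3\delta\ge1/(2F_0)$.

Caching the owned files maximizes both the central and the private reward. Every other placement omits an owned file and loses at least $\Delta$. Replacing one owned file by an unowned file loses exactly $\Delta$.

Let $e(A)$ count the cached copies not owned by their SBS. Let $e'(A)$ count the copies whose file is also cached elsewhere in the same cluster. Then

$$R(A^*)-R(A)\ge\Delta\,e(A)+\frac{w_0n}{2F_0}e'(A).\tag{10}$$

*Alternatives.* For each $m$, fix $F_0/3$ disjoint pairs $(f,f')$ of files not owned by $m$. The alternative $(m,f,f')$ moves probability $3\delta$ from $f'$ to $f$ for the private user of $m$.

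Under this alternative, let $m$ replace an owned file by $f$, and let the owner of $f$ in the cluster, if any, replace $f$ by that file. This improves on $A^*$ by at least $\Delta$. Placements in which $m$ caches neither $f$ nor $f'$ keep their original mean reward, so they now have gap at least $\Delta$.

Let $N$ count the slots in which $m$ caches $f$ or $f'$. Let $P$ and $P'$ be the laws of the history under the original and the alternative preferences. The assumption on the algorithm gives

$$P(N\ge T/2)+P'(N<T/2)\le T^{-1+o(1)}.$$

By the Bretagnolle–Huber inequality [7, Thm. 14.2], the left side is at least $\frac12e^{-\mathrm{KL}(P\|P')}$. Hence

$$\mathrm{KL}(P\|P')\ge(1-o(1))\log T.\tag{11}$$

*Information in one slot.* Fix a placement, and let $I$ be the subset of $\{f,f'\}$ cached by $m$. If $I=\emptyset$, the feedback has the same law under both preferences. In every case, its KL divergence is at most the $\chi^2$-divergence of the private request, which is at most $36F_0\delta^2$.

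We claim that the divergence is at most $1100F_0\delta^2/n$ when no file of $I$ is cached elsewhere in the cluster. Call a central user of this cluster *hidden* if its file is in $I$ or is cached nowhere in the cluster. Call the private user of $m$ *hidden* if its file is in $I$ or is not cached by $m$. The *category* of a hidden user is its file if that file is in $I$, and is $0$ otherwise.

Reveal which users are hidden, together with the requests of all other users. This information has the same law under both preferences. With the histogram of the hidden categories, it determines the feedback. It therefore suffices to bound the conditional divergence of the histogram, which is zero unless the private user is hidden.

A central user is hidden with probability at least $2/3$. Its category law $\mu$ satisfies $\mu_0\ge2/3$ and $1/F_0\le\mu_g\le3/(2F_0)$ for $g\in I$. Under either preference, the private user requests a file not cached by $m$ with probability at least $(F_0-S)/(2F_0)\ge1/3$. So its two category laws $b$ and $b'$ satisfy $|b_g-b'_g|\le9\delta$ and $b'_g\ge\mu_g/3$ for each of the at most three categories $g$.

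Suppose that $n'$ central users are hidden, and let $(N_g)$ be the histogram. Relative to the multinomial law of $n'+1$ draws from $\mu$, the histogram under $b$ has density

$$W_b=\frac1{n'+1}\sum_gN_g\frac{b_g}{\mu_g},$$

and likewise under $b'$. Since $W_{b'}\ge1/3$, the $\chi^2$-divergence is at most

$$3\,\mathbb E_\mu(W_b-W_{b'})^2=\frac3{n'+1}\sum_g\frac{(b_g-b'_g)^2}{\mu_g}\le\frac{729F_0\delta^2}{n'+1}.$$

The count $n'$ is binomial with $n$ trials and success probability at least $2/3$. Hence $\mathbb E[1/(n'+1)]\le3/(2n)$, and the claim follows.

*Summing over alternatives.* In slot $t$, at most $e(A^t)$ alternatives have $I\ne\emptyset$, and at most $e'(A^t)$ have a file of $I$ cached elsewhere in the cluster. Sum (11) over all $MF_0/3$ alternatives, and apply the chain rule for KL divergence and (10):

$$\frac{MF_0}3(1-o(1))\log T\le\Big(\frac{1100F_0\delta^2}{n\Delta}+\frac{72F_0^2\delta^2}{w_0n}\Big)\mathrm{Reg}(T)\le\frac{1109F_0\Delta}{w_0^2n}\mathrm{Reg}(T).$$

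Since $Mn=\rho(U-M)\ge\rho U/2$, part (a) follows.

**Part (b).** Take $M$ widely separated SBSs, each with one user site at distance $l_c$. Arrange $2S$ files in $S$ pairs. For each site and pair, an independent uniform sign declares one file good and the other bad. A request at the site is for a given good file with probability $(1+\tau)/(2S)$, and for a given bad file with probability $(1-\tau)/(2S)$.

- In the stationary case, put $U/M$ independent users at each site, and set $\nu=U/M$.
- In the non-stationary case, in each slot all users move to one uniformly random site and make one common random request. Set $\nu=1/M$.

Choose $\tau=\frac14\sqrt{S/(\nu T)}\le\frac14$. If an SBS omits $g$ good files and caches $b$ bad ones, then $b\le g$. Its expected loss in the slot is

$$\frac{w_0U}{M}\cdot\frac{g(1+\tau)-b(1-\tau)}{2S}\ge\frac{w_0U\tau}{2MS}(g+b).$$

Flipping one sign changes the law of the whole request sequence by KL divergence $\nu T\frac\tau S\log\frac{1+\tau}{1-\tau}\le4\nu T\tau^2/S=1/4$. By Pinsker's inequality, the total variation distance is below $1/2$.

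For any placement, the contributions of a pair to $g+b$ under its two signs sum to two. Each of the $MS$ pairs therefore contributes at least $1/2$ in expectation in each slot. The regret averaged over the signs and requests is thus at least

$$\frac{w_0U\tau T}4=\frac{w_0U}{16}\sqrt{\frac{ST}\nu}.$$

Substituting the two values of $\nu$ proves both claims. ∎
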